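# AN OPTIMAL DATA-INDEPENDENT RESAMPLING SCHEME FOR STRONG LAWS OF BOOTSTRAP MOMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X,X_1,X_2,\dots$ be independent, identically distributed real random variables, and let $\bar X_n^*$ be the mean of a bootstrap sample of size $m(n)\to\infty$. Its almost sure behaviour depends on how the samples for different $n$ are coupled. We find the exact minimum of $\limsup a_n|\bar X_n^*-c_n|$ over all couplings in which the resampled indices are independent of the data. The distribution, the sizes $m(n)$ and the constants $a_n>0$, $c_n$ are arbitrary, and one coupling, reservoir sampling, always attains the minimum. When $E|X|^r<\infty$, this gives a necessary and sufficient condition for some such coupling to make the bootstrap $r$th moment strongly consistent. For reservoir sampling with $m(n)=\lceil n^\beta\rceil$, $\beta>0$, the strong law needs only a finite mean, and the law of the iterated logarithm only a finite variance.

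**KEY WORDS AND PHRASES.** Bootstrap moment, bootstrap sample size, optimal coupling, reservoir sampling, strong law, law of the iterated logarithm.

**2020 AMS SUBJECT CLASSIFICATION CODES.** Primary 60F15; secondary 62G09.

## 1. INTRODUCTION

Let $X,X_1,X_2,\dots$ be independent, identically distributed (i.i.d.) real random variables, and let $m=m(n)$ be positive integers tending to infinity. A *resampling scheme* is an array $\{I_{nj}:n\ge1,\ 1\le j\le m(n)\}$, independent of the data, whose $n$th row consists of independent indices uniform on $\{1,\dots,n\}$. Different rows may depend on one another in any way. Put

$$\mu_{n;r}=\frac1n\sum_{i=1}^nX_i^r,\qquad \mu^*_{n;r}=\frac1{m(n)}\sum_{j=1}^{m(n)}X^r_{I_{nj}},\tag{1.1}$$

and write $\bar X_n$, $\bar X_n^*$ when $r=1$. If $\mu_r=EX^r$ exists, the bootstrap moment is *strongly consistent* when

$$\mu^*_{n;r}\to\mu_r\quad\text{almost surely.}\tag{1.2}$$

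By Fubini's theorem, this means convergence with probability 1 for almost every data sequence. For each $n$, every scheme produces the bootstrap distribution of Efron [1]. Whether (1.2) holds nevertheless depends on the scheme.

For $r=1$, Bickel and Freedman [2] obtained convergence in probability from $E|X|<\infty$ alone. Athreya [3] proved (1.2) under conditions that balance the moments of $X$ against the growth of $m(n)$, and Hu [4] sought to weaken them. Arenal-Gutiérrez, Matrán and Cuesta-Albertos [5] showed that $E|X|^\theta<\infty$ and $n^{1/\theta}\log n/m(n)\to0$ suffice, where $\theta\ge1$. Uniform versions are in [6]. The corresponding fluctuation theorems involve $\log n$ in place of $\log\log n$ [7]. Csörgő and Wu [8] related almost sure and complete convergence for two particular schemes and obtained necessary conditions. The subject is surveyed in [9].

A condition that is valid for all schemes must cover independent rows. By the Borel–Cantelli lemmas, applied given the data, independent rows are the worst case. We determine the best case.

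The *reservoir scheme* has independent columns $j=1,2,\dots$, each of which is the Markov chain

$$I_{1j}=1,\qquad I_{nj}=\begin{cases}n&\text{with probability }1/n,\\ I_{n-1,j}&\text{otherwise.}\end{cases}\tag{1.3}$$

Row $n$ uses the first $m(n)$ columns. This is the standard way to keep a uniform sample from a data stream [10]. We prove that it minimizes $\limsup a_n|\bar X_n^*-c_n|$ for all distributions, sample sizes and nonrandom normalizations at once, and we compute the minimum from the distributions of the individual rows. Replacing $X$ by $X^r$ gives the same result for moments.

Two related results concern similar processes. Ben-Eliezer and Yogev [11] showed that a reservoir of size of order $\log\log n$ keeps finitely many frequencies accurate up to time $n$. Benjamini, Häggström, Peres and Steif [12] showed that the classical strong laws persist when the terms of an i.i.d. sequence are refreshed at random times. Our criterion uses dyadic blocks, an idea that goes back to Prokhorov [13] for sums of independent variables. We know of no earlier result that optimizes these limits over all resampling schemes.

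## 2. RESULTS AND PROOFS

Put $l=l(n)=\min(m(n),n)$. For integers $0\le p\le k$, call

$$B(k,p)=\{n:\ 2^k\le n<2^{k+1},\ \ 2^p\le l(n)<2^{p+1}\}$$

a *box*, and call $k$ its *octave*. Sums over $B$ run over the nonempty boxes.

**THEOREM 2.1.** *Let $X$ have any distribution on the line, let $m(n)\to\infty$, and let $a_n>0$ and $c_n$ be any constants. With $\inf\emptyset=\infty$, define*

$$\Lambda=\inf\Big\{t>0:\ \sum_B\max_{n\in B}P\big(a_n|\bar X_n^*-c_n|>t\big)<\infty\Big\},\tag{2.1}$$

*which does not depend on the scheme. Then every resampling scheme satisfies*

$$\limsup_{n\to\infty}a_n|\bar X_n^*-c_n|\ge\Lambda\quad\text{almost surely,}\tag{2.2}$$

*and for the reservoir scheme equality holds almost surely.*

The upper bound comes from a maximal inequality over a box. For the lower bound we find, inside an arbitrary scheme, disjoint sets of observations that account for the deviations of different rows.

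We need five lemmas, of which the first three collect elementary facts. The constants $C,c>0$ may change from line to line. In the lemmas they never depend on the law of $X$.

We use the contraction principle [14, Theorem 4.4]: if the $Y_i$ are independent and symmetric and $|\alpha_i|\le1$, then
$$P\Big(\Big|\sum\alpha_iY_i\Big|>x\Big)\le2P\Big(\Big|\sum Y_i\Big|>x\Big).$$
Here $\alpha_i$ may be a function of $|Y_i|$.

Let $W_i$ be the number of occurrences of $i$ in row $n$, and call $v_i=lW_i/m$ its *weight*. The weights sum to $l$, and at most $l$ of them are nonzero.

**LEMMA 2.2.** *Let $n\ge2$. For each integer $u\ge1$, each function $f$ and each $A\subset\{1,\dots,n\}$,*

$$nEv_1^u\le C_ul,\qquad \operatorname{Var}\sum_{i\in A}f(W_i)\le2|A|\operatorname{Var}f(W_1).\tag{2.3}$$

*With probability $1-O(1/l)$, at least $l/10$ indices $i>n/2$ have $v_i\ge1/2$.*

**PROOF.** Put $\rho=m/n$. The first bound follows from $EW_1^u\le C_u\max(\rho,\rho^u)$.

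Let $\chi_{ij}$ be the standardized indicator of $\{I_{nj}=i\}$, and expand $f(W_i)=\sum_S\hat f(S)\prod_{j\in S}\chi_{ij}$. Since $E\chi_{1j}\chi_{2j}=-1/(n-1)$,
$$|\operatorname{Cov}(f(W_1),f(W_2))|\le\sum_{S\ne\emptyset}\frac{\hat f(S)^2}{(n-1)^{|S|}}\le\frac{\operatorname{Var}f(W_1)}{n-1}.$$
This gives the second bound.

Finally, $P(v_1\ge1/2)\ge l/(2n)$. For $\rho\le1$ this follows from $1-e^{-\rho}\ge\rho/2$, and for $\rho>1$ from the fact that $W_1$ has median at least $\lfloor\rho\rfloor$. Chebyshev's inequality and (2.3) give the last assertion. ∎

**LEMMA 2.3.** *Let $y_1,\dots,y_N$ be real numbers and $0<\delta\le1/2$. Let $Y$ be the sum of a selection from them, made in one of the following ways:*

*(i) each is kept independently with a common probability in $[1/2,1-\delta]$;*

*(ii) $j$ are drawn without replacement, where $N/2\le j\le(1-\delta)N$;*

*(iii) $j$ are drawn with replacement, where $j\ge N/3$.*

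*Then $P(Y\ge EY)\ge c$, where $c>0$ depends only on $\delta$.*

**PROOF.** Put $Z=Y-EY$. If $EZ^4\le K(EZ^2)^2$, Hölder's inequality gives $2EZ^+=E|Z|\ge(EZ^2/K)^{1/2}$, and hence $P(Z\ge0)\ge1/(4K)$.

Expanding the fourth moment gives $K=3+2/\delta$ in (i) and $K=3+N/j\le6$ in (iii). In (ii) the fourth moment is at most that in (iii), by Hoeffding's comparison for convex functions [15, Theorem 4]. The variance is at least $\delta$ times that in (iii). So $K=6/\delta^2$ works. ∎

Let $\tau(x)=\max(-1,\min(x,1))$. Given $b>0$ and an integer $l$, choose $h$ by continuity so that $E\tau((X-h)/b)=0$. For a finite list $v$ of real numbers, put

$$\xi_i=\frac{X_i-h}{b},\qquad q=lE\tau(\xi_1)^2,\qquad T(v)=\sum_iv_i\xi_i,\qquad s(v)=\sum_{v_i\ne0}(1+v_i^2).\tag{2.4}$$

The weights of a row satisfy $Es(v)\le3l$.

**LEMMA 2.4.** *Let $0<\epsilon\le1$, let $t,\gamma>0$, and let $d$ be real.*

*(a) $P(|T(v)|>\epsilon)\le q\,s(v)/(l\epsilon^2)$.*

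*(b) If $q\ge\gamma$, $l\ge C$, and at least $l/10$ entries of $v$ are at least $1/2$, then $P(|d+T(v)|>t)\ge c$. Here $C$ and $c$ depend only on $\gamma$ and $t$.*

*(c) Suppose that $0<\eta\le\min(1,\epsilon/(4t))$, that $|v_i'-v_i|\le\eta|v_i|$ for all $i$, and that $q\,s(v)\le l\epsilon^2/8$. Then*
$$P(|d+T(v')|>t+\epsilon)\le9P(|d+T(v)|>t).$$

**PROOF.** For (a), replace $\xi_i$ by $\tau(\xi_i)$, use $P(|\xi_i|>1)\le q/l$, and apply Chebyshev's inequality.

Let a tilde denote the difference of two independent copies. For (b), put $\zeta_i=\tau(\tilde\xi_i)$. Since $|\tau(x)-\tau(y)|\le2|\tau(x-y)|$, we have $E\zeta_i^2\ge\gamma/(2l)$. Fix an integer $K$ with $\sqrt{K\gamma/40}>8t$. For large $l$, the indices with $v_i\ge1/2$ contain $K$ disjoint blocks of equal size at least $l/(20K)$.

The sum of the $\zeta_i$ over a block is symmetric, has variance $\sigma^2\ge\gamma/(40K)$, and has fourth moment at most $3\sigma^4+\sigma^2$. By the Paley–Zygmund inequality, it exceeds $\sigma/2$ with probability at least some $c_1(\gamma,K)>0$. Summing over the blocks and using contraction, we get
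$$c_1^K\le P\Big(\Big|\sum\zeta_i\Big|>4t\Big)\le2P(|\tilde T(v)|>2t)\le4P(|d+T(v)|>t).$$

For (c), put $H=T(v'-v)$. By (a), $P(|H|>\epsilon/2)\le1/2$. Therefore
$$P(|H|>\epsilon)\le2P(|\tilde H|>\epsilon/2)\le4P(|\tilde T(v)|>2t)\le8P(|d+T(v)|>t).\qquad∎$$

**LEMMA 2.5.** *Let $0<\delta\le1/100$ and $S_j=X_1+\dots+X_j$. There is $C=C(\delta)$ such that, for $m\ge C$,*
$$P\Big(\max_{j\le(1+\delta)m}S_j>(1+4\delta)m\Big)\le C\,P(S_m\notin[0,m]).$$

**PROOF.** Take $b=l=m$ in (2.4). There is nothing to prove if the probability on the right exceeds a positive constant depending only on $\delta$. By Lemma 2.4(b), we may thus assume that it is less than $1/2$ and that $q\le\delta^2/72$.

Lemma 2.4(a) then gives $P(|S_j-jh|>\delta m/3)\le1/2$ for $j\le2m$. Taking $j=m$ shows that $h\ge-\delta/3$. Hence $P(S_j\ge-\delta m)\ge1/2$ for all $j\le2m$.

Put $M=\lceil(1+\delta)m\rceil$. By stopping at the first passage, the probability on the left is at most $2P(S_M>(1+3\delta)m)$. On this last event, Lemma 2.3(ii) shows that a random set of $m$ of the $M$ terms has sum greater than $m$ with conditional probability at least $c$. That sum has the law of $S_m$. ∎

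**LEMMA 2.6.** *Let $0<\delta\le1/100$. There is $C=C(\delta)$ with the following property. Let $B=B(k,p)$ be a box with $p\ge C$, let $J_n=[u_n-w_n,u_n]$ with $w_n>0$, and put $\pi=\max_{n\in B}P(\bar X_n^*\notin J_n)$. Then, for the reservoir scheme,*
$$P\big(\bar X_n^*>u_n+15\delta w_n\text{ for some }n\in B\big)\le C\pi.$$

**PROOF.** Using all the columns of (1.3), put $S_{n,j}=X_{I_{n1}}+\dots+X_{I_{nj}}$ and $\bar X_{n,j}=S_{n,j}/j$. Split $B$ into a bounded number of sets $D$ with $\max D\le(1+\delta)\min D$. It suffices to treat one of them. Put $N=\lceil(1+\delta)\max D\rceil$. For $n\in D$,
$$1-3\delta\le n/N\le1-\delta/2,\qquad \delta n\le N-n\le n.$$
We may assume that $\pi$ is less than a small constant depending on $\delta$.

*Step 1: moving every row to time $N$.* Fix $n\in D$, and change the data affinely so that $J_n=[0,1]$. Take $b=l$ in (2.4), so that $\bar X_n^*=h+T(v)$. Since $\pi$ is small, Lemmas 2.2 and 2.4(b) give $q\le\delta^3/24$.

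Let $S$ be the sum of $j\le m$ uniform draws from $n'$ i.i.d. observations, where $\delta n\le n'\le n$. Then $S/m=jh/m+T(v')$, with
$$Es(v')\le l+\frac{l^2}{m^2}\Big(j+\frac{j^2}{n'}\Big)\le\frac{3l}\delta.$$
Thus $P(|T(v')|>\delta/2)\le1/2$. The case $j=m$, $n'=n$ shows that $h\ge-\delta/2$. Consequently, in all cases,

$$P(S\ge-\delta m)\ge1/2.\tag{2.5}$$

Condition on the data and the rows up to time $n$, and suppose that $\bar X_n^*>1+15\delta$. Each column is unchanged at time $N$ with probability $n/N$, independently. The changed columns hold independent uniform draws from the new observations $X_{n+1},\dots,X_N$. Apply Lemma 2.3(i) to the unchanged columns, and then (2.5) to the changed ones. With conditional probability at least $c$,
$$\bar X_{N,m}>(1-3\delta)(1+15\delta)-\delta\ge1+10\delta.$$

Return to the original scale, and decompose according to the first $n\in D$ at which the boundary is crossed. We obtain

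$$P(\exists n\in D:\bar X_n^*>u_n+15\delta w_n)\le C\,P(\exists n\in D:\bar X_{N,m(n)}>u_n+10\delta w_n).\tag{2.6}$$

*Step 2: nearby sample sizes.* We claim that for each $n\in D$, with $m=m(n)$,

$$P\Big(\max_{|j-m|\le\delta m}\bar X_{N,j}>u_n+9\delta w_n\Big)\le C\pi.\tag{2.7}$$

Again let $J_n=[0,1]$. On the event in (2.7), take the least $j$ that realizes it. Choose an independent uniform $n$-element subset $A$ of $\{1,\dots,N\}$, and apply Lemma 2.3(ii) to the contributions of the $N$ observations to $S_{N,j}$. With conditional probability at least $c$, those of the first $j$ draws that fall in $A$ have sum greater than
$$(1-3\delta)(1-\delta)(1+9\delta)m\ge(1+4\delta)m.$$

The successive values drawn from $A$ in row $N$ have the same joint law as the successive values in row $n$. So the left side of (2.7) is at most
$$C\,P\Big(\max_{j\le(1+\delta)m}S_{n,j}>(1+4\delta)m\Big).$$
Lemma 2.5, applied given the data, proves the claim.

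*Step 3: all sample sizes.* Let $D_s=\{n\in D:(1+\delta)^s\le m(n)<(1+\delta)^{s+1}\}$. For nonempty $D_s$ put
$$m_s=\min_{D_s}m(n),\qquad x_s=\min_{D_s}(u_n+9\delta w_n).$$
Rescale so that $\min_Dw_n=1$. The event on the right of (2.6) lies in the union of the events
$$A_s=\{\bar X_{N,m(n)}>x_s+\delta\text{ for some }n\in D_s\}.$$
Applying (2.7) to the row that attains $x_s$ gives

$$P(A_s)\le C\pi,\qquad P(\bar X_{N,m_s}>x_s)\le C\pi.\tag{2.8}$$

Only a bounded number of groups have $m_s<2048N/\delta^2$, and (2.8) handles them. If $p<k$ there are no others. So assume $p=k$, in which case $m(n)\ge N/3$ throughout $D$.

Consider the data event
$$G=\Big\{\bar X_N\le\min_sx_s,\quad\sum_{i\le N}(X_i-\bar X_N)^2\le256N^2\Big\}.$$
By Lemma 2.3(iii) and (2.8), its first condition fails with probability at most $C\pi$.

For the second condition, choose $n\in D$ with $J_n=[\alpha,\alpha+1]$. Lemma 2.3(iii), applied to both signs, gives $P(\bar X_n\notin J_n)\le C\pi$. Lemma 2.5, applied to $X-\alpha$ and to $\alpha+1-X$, then gives $P(|S_j-j\alpha|>2n)\le C\pi$ for $j\le n$. For fixed signs, $\sum_{i\le N}\pm(X_i-\alpha)$ splits into at most four sums of this kind. Its absolute value therefore exceeds $8N$ with probability at most $C\pi$. For independent random signs, given the data, its absolute value is at least $\frac12(\sum(X_i-\alpha)^2)^{1/2}$ with probability at least $3/16$. Hence $P(G^c)\le C\pi$.

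Fix data in $G$ and a group with $m=m_s\ge2048N/\delta^2$. Let a star denote conditioning on the data. Put $y_i=X_i-\bar X_N$, so that $|y_i|\le16N$ and $\hat\sigma^2=N^{-1}\sum y_i^2\le256N$. Let
$$Z=\bar X_{N,m},\qquad f(z)=(z-x_s-\delta/2)^+.$$
We apply the Efron–Stein inequality to the truncated variable $f(Z)$, a device from [16, Section 3.6].

Obtain $Z'$ by replacing one draw $I$ with an independent draw $I'$. Since $|Z-Z'|\le\delta/2$, we have $f(Z)=f(Z')$ unless both $Z$ and $Z'$ exceed $x_s$. Also, $I'$ is independent of $Z$, and $I$ is independent of $Z'$. Therefore
$$\operatorname{Var}^*f(Z)\le\frac m2E^*(f(Z)-f(Z'))^2\le\frac1mE^*\big[y_I^2+y_{I'}^2;\ Z,Z'>x_s\big]\le\frac{2\hat\sigma^2}mP^*(Z>x_s).$$
Chebyshev's inequality gives $P^*(f(Z)>0)\le1/2$, so $E^*f(Z)^2\le2\operatorname{Var}^*f(Z)$. As $(\bar X_{N,j})_j$ is a reverse martingale, Doob's inequality yields
$$P^*(A_s)\le4\delta^{-2}E^*f(Z)^2\le C\frac N{m_s}P^*(\bar X_{N,m_s}>x_s).$$
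By (2.8), $P(A_s\cap G)\le C\pi N/m_s$. Since $m_s\ge(1+\delta)^s$, these bounds sum to at most $C\pi$. ∎

**PROOF OF THEOREM 2.1.** Put $Z_n=a_n(\bar X_n^*-c_n)$.

*The upper bound.* Let $t>\Lambda$ and $J_n=[c_n-t/a_n,c_n+t/a_n]$. Since $m(n)\to\infty$, Lemma 2.6 applies to all but finitely many nonempty boxes. Apply it to $X$ and to $-X$. By the Borel–Cantelli lemma, the reservoir scheme satisfies $\limsup|Z_n|\le(1+30\delta)t$ almost surely. Now let $\delta\downarrow0$ and $t\downarrow\Lambda$.

*The lower bound.* Fix any scheme. For row $n$ use (2.4) with $b=l/a_n$, and denote the resulting quantities by $h_n$, $q_n$, $T_n$. If $v$ is the list of weights of the row, then
$$Z_n=d_n+T_n(v),\qquad d_n=a_n(h_n-c_n).$$

Suppose first that $q_n\ge\gamma>0$ along a subsequence. Thin it so that each term is at least twice the preceding one and $\sum1/l(n)<\infty$. Almost surely, the last conclusion of Lemma 2.2 holds for all large $n$ in the subsequence. Given the scheme and the $X_i$ with $i\le n/2$, Lemma 2.4(b) then shows that $|Z_n|>t$ with probability at least $c(\gamma,t)$. The conditional Borel–Cantelli lemma gives $\limsup|Z_n|=\infty$ almost surely.

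We may therefore assume that $q_n\to0$. Then $Z_n-d_n\to0$ in probability, so $\limsup|Z_n|\ge\limsup|d_n|$ almost surely. It remains to prove that $|Z_n|>t$ infinitely often, almost surely, whenever $\limsup|d_n|<t<\Lambda$.

Choose $0<\epsilon\le1$ with $t+6\epsilon<\Lambda$, and select one row from each box so that

$$\sum_nP(|Z_n|>t+6\epsilon)=\infty.\tag{2.9}$$

From now on $n$ ranges over the selected rows, and finitely many are discarded when necessary. Put $\eta=\epsilon/(4t+16)$ and fix an integer $K\ge(2t+3)/\epsilon$.

*Step 1: replacing the weights by a nonrandom list.* We assign a *level* to each positive weight. In a box with $p<k$ the weights are integers, and the level is the weight itself. In a box with $p=k$, the level is the weight rounded down to an integer power of $1+\eta$. Let $N_z$ be the number of indices of level $z$, and let $e_z=EN_z$. Then

$$\sum_z(1+z^2)\sqrt{e_z/l}\le C.\tag{2.10}$$

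Indeed, for $z\ge1/4$ we have $e_z\le Clz^{-8}$ by (2.3). Smaller levels occur only if $\rho=m/n>1$. There are $O(\log2\rho)$ of them, and each has $e_z\le4l/\rho$ by Chebyshev's inequality.

Call $z$ *frequent* if $e_z\ge\sqrt l$. By (2.10) there are $O(l^{1/4})$ frequent levels. Put $f_z=\lceil e_z\rceil$ for frequent levels and $f_z=0$ for the others. By (2.3), $E|N_z-f_z|\le3l^{1/4}\sqrt{e_z}$ for every $z$. Hence
$$\Delta:=\sum_z(1+z^2)E|N_z-f_z|\le Cl^{3/4}.$$

If $m\le n^{4/5}$, we also have $\Delta\le Cm^2/n$. For $z\ge2$, use $E|N_z-f_z|\le3e_z\le3m\rho^{z-1}/z!$. For $z=1$, use $N_1\le m$, $e_1\le f_1\le m$ and $m-e_1\le m\rho$. Thus $\Delta/l\le Cn^{-1/5}$ in every case.

Let $V^0$, $V^1$ and $V$ be the nonrandom lists in which each $z$ occurs
$$f_z,\qquad K\lceil f_z/K\rceil,\qquad f_z'=(K-1)\lceil f_z/K\rceil$$
times, respectively. Each has $s(\cdot)\le Cl$.

Delete surplus weights from the row, and append missing ones on fresh observations, until there are exactly $f_z$ of each level $z$. By Lemma 2.4(a), this changes $T_n$ by more than $\epsilon$ with probability at most $Cn^{-1/5}$. After reordering, the new list is within relative error $\eta$ of $V^0$. Lemma 2.4(c), applied given the weights, shows that
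$$P(|Z_n|>t+6\epsilon)\le9P(|d_n+T_n(V^0)|>t+4\epsilon)+Cn^{-1/5}.$$

Passing from $V^0$ to $V^1$ adds an independent term that tends to zero in probability. So the last probability is at most $2P(|d_n+T_n(V^1)|>t+3\epsilon)$.

Now $T_n(V^1)$ is a sum of $K$ i.i.d. blocks. The $K$ sums that omit one block each have the law of $T_n(V)$, and their average is $(1-1/K)T_n(V^1)$. If $|d_n+T_n(V^1)|>t+3\epsilon$, then
$$|d_n+(1-1/K)T_n(V^1)|>(1-1/K)(t+3\epsilon)-t/K\ge t+2\epsilon.$$
Put $\pi_n=P(|d_n+T_n(V)|>t+2\epsilon)$. We have proved that
$$P(|Z_n|>t+6\epsilon)\le18K\pi_n+Cn^{-1/5}.$$
Octave $k$ has at most $k+1$ boxes, so the error terms are summable. By (2.9),

$$\sum_n\pi_n=\infty.\tag{2.11}$$

*Step 2: placing these lists on disjoint sets of observations.* Put $\delta=1/(20K)$, and fix an integer $R\ge\max(1/\eta,8/\delta)$. Let $L$ be a large integer, depending on $\delta$ and $R$, with $2^{-L}\le\delta$. Call $g=k-p$ the *depth* of a row. We may pass to a subfamily that still satisfies (2.11) and has two further properties.

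- Any two octaves are equal or differ by more than $L$.
- Either all depths are zero, or all are positive and any two distinct depths $g,g'$ satisfy

$$|gz-g'z'|>L\qquad\text{for all integers }1\le z,z'\le R.\tag{2.12}$$

To see this, note that each $g$ violates (2.12) with at most $R^2(2L+1)$ other depths. A greedy colouring of the depths, together with the residues of $k$ modulo $L+1$, splits the rows into finitely many families with both properties. One of them satisfies (2.11).

A row of octave $k$ will use only indices greater than $\delta2^k$, so different octaves do not compete. Let $Q_n$ be the set of integers in $(4\delta2^k,n]$. To each row of positive depth also assign a nonrandom set $H_n\subset(\delta2^k,4\delta2^k]$ of $\lfloor\delta m\rfloor$ integers. The $H_n$ can be chosen disjoint, because within an octave the sizes $m$ of these rows sum to at most $2^{k+1}$.

Let $G_n$ be the event, determined by the scheme, that the following three conditions hold.

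1. For every frequent $z$, the set $Q_n$ contains at least $(1-5\delta)e_z$ indices of level $z$.
2. If the depth is positive, then for every frequent $z>R$ the set $H_n$ contains at least $e_z$ indices of weight $z-1$.
3. $q_ns(v)\le l\sqrt{q_n}$.

In condition 1 the expected count is at least $(1-4\delta)e_z$. In condition 2 it is at least $\delta ze_z/4\ge2e_z$, since
$$\frac{P(W_1=z)}{P(W_1=z-1)}=\frac{m-z+1}{z(n-1)}\le\frac{2m}{zn}.$$
By (2.3), each count falls short with probability $O(l^{-1/2})$. There are $O(l^{1/4})$ frequent levels, and condition 3 fails with probability at most $3\sqrt{q_n}$. Thus $P(G_n)\to1$.

For each frequent $z$, row $n$ now requests $f_z'$ unused indices. Note that $f_z'\le(1-10\delta)e_z$ for large $n$. At positive depth and for $z>R$, it requests indices of weight $z-1$ from $H_n$. In all other cases it requests indices of level $z$ from $Q_n$. The smallest available indices are assigned, and a request that cannot be met is skipped.

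Only requests with positive depth and $z\le R$ can compete with one another. Serve these in decreasing order of $gz$ within each octave. For them, the binomial formula gives
$$C_R^{-1}2^{k-gz}\le e_z\le C_R2^{k-gz}.$$
By (2.12), all earlier requests from other rows have $g'z'>gz+L$. Together they take at most
$$2RC_R2^{k-gz-L}\le\delta e_z$$
indices, if $L$ is large. So on $G_n$ every request of row $n$ is met, whatever the other rows are.

We have obtained disjoint index sets $E_n$, determined by the scheme. On $G_n$, the weights $v_i$, $i\in E_n$, can be matched with the entries $z$ of $V$ so that $|z-v_i|\le\eta v_i$.

*Step 3: conclusion.* By (2.11) and $P(G_n)\to1$, the ratio $\sum_{n\le M}\pi_n1_{G_n^c}/\sum_{n\le M}\pi_n$ tends to zero in mean. Hence $\sum\pi_n1_{G_n}=\infty$ almost surely. Condition on a realization of the scheme with this property, and keep only the rows for which $G_n$ occurs.

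Write $T_n(v)=T_n'+T_n''$, where $T_n'$ is the sum over $E_n$. The events
$$A_n=\{|d_n+T_n'|>t+\epsilon\}$$
are independent, and Lemma 2.4(c) gives $P(A_n)\ge\pi_n/9$. Each $T_n''$ is independent of $A_n$. Moreover, $P(|T_n''|>\epsilon)\le\sqrt{q_n}/\epsilon^2\to0$ by Lemma 2.4(a).

Let $U_M$ count the $n\le M$ for which $A_n$ occurs, and let $U_M'$ count those among them with $|T_n''|>\epsilon$. Then $EU_M\to\infty$, $U_M/EU_M\to1$ in probability, and $EU_M'=o(EU_M)$. The nondecreasing sequence $U_M-U_M'$ thus tends to infinity in probability, and hence almost surely. Every row that it counts has $|Z_n|>t$. This proves (2.2) and the theorem. ∎

For strong consistency, the criterion can be expressed through ordinary sample moments. Let $\nu_p$ be the number of $k$ for which $B(k,p)$ is nonempty.

**COROLLARY 2.7.** *Let $E|X|^r<\infty$ and $m(n)\to\infty$. The following are equivalent.*

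*(i) Some resampling scheme satisfies (1.2).*

*(ii) The reservoir scheme satisfies (1.2).*

*(iii) $\sum_p\nu_p\,P(|\mu_{2^p;r}-\mu_r|>\epsilon)<\infty$ for every $\epsilon>0$.*

**PROOF.** Replacing $X$ by $X^r-\mu_r$, we may assume $r=1$ and $EX=0$. By Theorem 2.1, each of (i) and (ii) says that $\sum_B\max_{n\in B}P(|\bar X_n^*|>\epsilon)<\infty$ for every $\epsilon>0$.

We couple $\bar X_n^*$ with a mean $Y_n$ of $l$ i.i.d. observations. If $m\le n$, replace each repeated draw by a fresh observation. If $m>n$, take $Y_n=\bar X_n$. In both cases $l(\bar X_n^*-Y_n)=\sum u_iX_i$, where the coefficients are independent of the observations, sum to zero, and satisfy $Es(u)\le4l^2/n$. Truncation at $l$ and Chebyshev's inequality give
$$P(|\bar X_n^*-Y_n|>\epsilon)\le C_\epsilon\frac{l^2}nE\min(X^2/l^2,1).$$
These errors are summable over all boxes, because
$$\sum_p\sum_{k\ge p}2^{2p-k}E\min(X^2/4^p,1)\le CE|X|.$$
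So $\bar X_n^*$ may be replaced by $\bar X_{l(n)}$ in the criterion.

Montgomery-Smith [17] proved that i.i.d. sums satisfy $P(|S_j|>x)\le3P(|S_{j'}|>x/10)$ for $j\le j'$. It follows that

$$P(|\bar X_j|>\epsilon)\le6P(|\bar X_{j'}|>\epsilon/20)\qquad\text{if }1/2\le j/j'\le2.\tag{2.13}$$

We may therefore replace $l(n)$ by $2^p$, which gives (iii). ∎

**COROLLARY 2.8.** *Let $E|X|^r<\infty$ and use the reservoir scheme.*

*(a) If $l(n)\asymp n^\beta$ for some $\beta>0$, then (1.2) holds. This includes $m(n)=\lceil n^\beta\rceil$ for every $\beta>0$.*

*(b) Fix $0<\beta<1$. Then (1.2) holds for every sequence with $\liminf m(n)n^{-\beta}>0$ if and only if $E|X|^r\log^+|X|<\infty$.*

*(c) If $m(n)=\lceil(\log(n+1))^\gamma\rceil$ with $\gamma>0$, then (1.2) holds if and only if $E|X|^{r(1+1/\gamma)}<\infty$.*

*(d) If $X^r$ is bounded and nondegenerate and $m(n)\uparrow\infty$, then (1.2) holds if and only if $m(n)/\log\log n\to\infty$.*

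*Whenever (1.2) fails here, it fails for every resampling scheme.*

**PROOF.** Again assume $r=1$ and $EX=0$. By Baum and Katz [18], the series
$$\sum_jj^{\theta-2}P(|\bar X_j|>\epsilon)\quad(\theta\ge1),\qquad\sum_j\frac{\log j}jP(|\bar X_j|>\epsilon)$$
converge for all $\epsilon>0$ exactly when $E|X|^\theta<\infty$ and $E|X|\log^+|X|<\infty$, respectively. By (2.13), these series correspond to $\nu_p\asymp2^{p(\theta-1)}$ and $\nu_p\asymp p$ in Corollary 2.7(iii).

In (a), $\nu_p$ is bounded. In (b), $\nu_p=O(p)$. This order is attained if, in every large octave $k$, $m$ takes all the values $2^p$ with $\beta(k+1)\le p\le k$. In (c), $\nu_p\asymp2^{p/\gamma}$.

In (d), Cramér's theorem reduces (iii) to $\log^+\nu_p=o(2^p)$. Let $n_p$ be the last $n$ with $l(n)<2^{p+1}$. Monotonicity gives $\nu_0+\dots+\nu_p=\log_2n_p+O(p)$. So the condition is $\log\log n_p=o(2^p)$, which is equivalent to $\log\log n=o(m(n))$. ∎

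**COROLLARY 2.9.** *Suppose that $0<\sigma^2=\operatorname{Var}X<\infty$ and $l(n)\asymp n^\beta$ for some $\beta>0$. For the reservoir scheme,*
$$\limsup_{n\to\infty}\frac{|\bar X_n^*-EX|}{\sqrt{2\,(1/m(n)+1/n)\log\log n}}=\sigma\quad\text{almost surely.}$$
*For every resampling scheme the upper limit is at least $\sigma$ almost surely.*

**PROOF.** We compute $\Lambda$ by a normal approximation with summable errors, as Heyde [19] did for ordinary sums. Assume $EX=0$, and put $X'=X1\{|X|\le\sqrt l\}$. Then $EX'=o(l^{-1/2})$ and $\operatorname{Var}X'\to\sigma^2$.

We always have $\sum v_i^2\ge l$. By (2.3), $E\sum v_i^3\le Cl$, and
$$l^{-2}\sum v_i^2=(1+O(l^{-1/4}))(1/m+1/n)$$
outside an event of probability $O(l^{-1/2})$. Apply the Berry–Esseen theorem to the truncated observations, given the weights. In octave $k$, the probability that the ratio in the statement exceeds $t$ is
$$k^{-t^2/\sigma^2+o(1)}+O\Big(lP(|X|>\sqrt l)+l^{-1/2}(1+E|X'|^3)\Big).$$
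Each octave contains at least one and at most $C$ nonempty boxes. The errors are summable over the boxes, because $l\asymp2^{\beta k}$ and $EX^2<\infty$. Hence $\Lambda=\sigma$. ∎

**REMARKS.** Theorem 2.1 of Hu [4] asserts (1.2) when $E|X|^{r+\delta}<\infty$, $0<\delta\le r$, and $\liminf m(n)n^{-\beta}>0$ for some $\beta>(r-\delta)/(r+\delta)$. No scheme is specified. Its proof uses, at formula (2.7) of that paper, moments that have not been assumed, and the assertion is false for independent rows.

For an example, let $X\ge0$, $EX^2<\infty$, $EX^3=\infty$ and $m(n)=\lceil n^{1/3}\rceil$. Almost surely, $X_i>(EX+1)m(2i)$ for infinitely many $i$. For such $i$ and for $i\le n\le2i$, we have $P^*(\bar X_n^*>EX+1)\ge1/n$. These probabilities have infinite sum, so (1.2) fails. Corollary 2.8(b) shows that Hu's assertion is true for the reservoir scheme, with every $\beta>0$ and with only $E|X|^r\log^+|X|<\infty$.

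The independence of the indices from the data is essential in (2.2). If $E|X|<\infty$, the convergence in probability proved in [2] can be turned into almost sure convergence by Skorokhod's representation. That coupling depends on the observations and on the statistic, whereas (1.3) depends on neither.

Theorem 2.1 extends to any norm on $\mathbb R^d$, since such a norm is approximated within any factor $1+\epsilon$ by a maximum of finitely many absolute values of linear forms. We do not treat infinite-dimensional data or random normalizations.
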